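# Standing Back Is Not Free: Conditional Lower Bounds for Blending Exploration and Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Walsh, Hewlett and Morrison, a student announces its expected utility and the teacher demonstrates only when the student is too pessimistic. Over-confidence is left for exploration to correct. Assuming local pseudorandom generators with polynomial stretch, we show that a polynomial-time student cannot always make this correction. Our domain has changing start states and an action that silently fails with constant probability, whose pre-condition is an unknown disjunction over $n$ factors. A student with unlimited time needs no demonstrations. Under utility communication, a polynomial-time student has no polynomial teacher interaction bound, and we determine exactly which growth exponents it can achieve for demonstrations and errors. Even from an omniscient teacher, $n^{1-\gamma}$ demonstrations, for any fixed $\gamma>0$, do not improve the error exponent. In contrast, $n$ demonstrations from a teacher who corrects over-confidence suffice to prevent all other errors.

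## 1 Introduction

Demonstrations are usually far more expensive than an agent's own experience, so it is natural to reserve them for what the agent cannot discover alone. Walsh, Hewlett and Morrison [1] turned this principle into a protocol. The student reports the utility it expects, and the teacher provides a trace only if that report is well below the teacher's own value. They bound the number of traces in terms of the student's *pessimistic* mistakes alone. Optimistic mistakes cost the teacher nothing.

Their motivating case is an action with a disjunctive pre-condition [1, Example 1]. The student expects the action to work, and each failure rules out some factors. A teacher who steps in whenever the student performs badly is then wasting its effort.

Their analysis counts samples, and we ask whether its conclusion can also be achieved in polynomial time. We make one change to their example. Like the actions in their blocks world, ours sometimes does nothing even when its pre-condition holds, and the student cannot tell this from an unmet pre-condition. With unlimited computation, no traces are needed. But assuming that Goldreich's generator is pseudorandom at every polynomial stretch (Assumption 1), the example reverses for polynomial-time students. Over $L$ episodes with changing start states, we prove the following.

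- **Utility communication fails.** Up to factors polynomial in $n$, a student can have $L^\alpha$ traces and $L^\beta$ errors if and only if $\beta\ge\min\{1/2,\,1-\alpha\}$. In particular, the two cannot both be bounded by a polynomial in $n$ (Theorem 2).
- **The apparently wasteful teacher is nearly optimal.** Stepping in on every bad episode takes at most $n$ traces. With only $n^{1-\gamma}$ traces, no teacher can bring the error exponent below $1/2$, which the student achieves alone (Theorems 1 and 3).

Planning is trivial in this domain, since each episode is one choice between two actions. The difficulty lies in deciding which of the student's failures were mistakes and which were bad luck.

## 2 Background

We first review the teaching protocol and then state our hardness assumption.

### 2.1 Teacher Interaction Bounds and Utility Communication

In each episode the environment supplies a start state. The student chooses a policy, whose true value from that state is $V_A$, and announces a number $U_A$. The teacher, whose policy has value $V_T$, may provide a trace from the same state. Fix tolerances $0<\theta<\epsilon$. Two teachers will recur.

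- The **utility teacher** of [1] gives a trace exactly when $U_A<V_T-\theta$. Our lower bounds do not require the announcement to be honest.
- The **correcting teacher** gives a trace exactly when $V_A<V_T-\epsilon$. This is the teacher rejected in [1, Example 1], and its traces are the episodes counted in the earlier framework [2].

A *Teacher Interaction* (TI) bound [1] limits the number of traces, with probability $1-\delta$, while allowing only polynomially many suboptimal steps between traces and after the last one. Neither quantity may grow with the length of the run.

The agents of [1] are built from *KWIK-MBP* learners, which extend those of [3, 4]. Such a learner receives adversarial inputs with noisy labels, and either predicts the expected label or answers $\perp$. It is allowed polynomially many $\perp$ answers and polynomially many *mistakes*, which are predictions off by more than $\epsilon$. A mistake is *pessimistic* if it causes a policy to be undervalued.

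### 2.2 Local Pseudorandom Generators

For a string $z$ and a tuple of indices $S$, let $z_S$ list the corresponding bits.

**Definition 1.** *Fix a predicate $g:\{0,1\}^k\to\{0,1\}$ and a seed length $d$. A* sample *is a pair $(S,v)$, where $S$ is a fresh uniform $k$-tuple of distinct elements of $[d]$. In* planted *samples, $v=g(z_S)$ for one shared uniform seed $z\in\{0,1\}^d$. In* null *samples, each $v$ is an independent fair bit.*

**Assumption 1.** *For every integer $s\ge2$ there is a predicate $g$ on a constant number of bits such that no polynomial-size circuit family distinguishes $d^s$ planted samples from $d^s$ null samples with advantage above $1/3$ for all large $d$.*

This is the polynomial-stretch assumption for Goldreich's generator [5]; see [7] for candidate predicates. Daniely and Vardi [6] state it for uniform algorithms. Their version suffices for everything below except Theorem 3.

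Call $g$ *asymmetric* if $g(u)\ne g(\bar u)$ for some $u$, where $\bar u$ is the bitwise complement. An asymmetric predicate is not constant.

**Lemma 1.** *Under Assumption 1, for every integer $s\ge1$ there is an asymmetric predicate for which no polynomial-size circuit family distinguishes $d^s$ planted from $d^s$ null samples with advantage at least $2/5$ for all large $d$.*

*Proof.* Take the predicate $g$ for exponent $s+2$. If it is asymmetric, we are done. Otherwise it is invariant under complement. It is not constant, so it depends on some input, say the last. Put $g'(u)=g(u,0)$. If $g'$ were invariant under complement, then $g(u,0)=g(\bar u,0)=g(u,1)$ for all $u$, a contradiction. So $g'$ is asymmetric.

Given $(d+1)^{s+2}$ samples for $g$ with seed length $d+1$, keep those whose last index is $d+1$, and drop that index. With probability $1-o(1)$, at least $d^s$ remain. Null samples stay null. Planted samples become planted samples for $g'$ with the uniform seed $z'_i=z_i\oplus z_{d+1}$, by invariance of $g$. Advantage $2/5$ against $g'$ would therefore give advantage $2/5-o(1)$ against $g$. $\square$

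## 3 Learning the Pre-condition of an Unreliable Action

Fix rational constants $0<p<1$ and $0<\theta<\epsilon<p/4$. For $R\subseteq[n]$, write $f_R(x)=\bigvee_{i\in R}x_i$.

**Example 1.** *The start state is $x\in\{0,1\}^n$, and the episode consists of one action. Only $R$ is unknown. Call $x$* positive *if $f_R(x)=1$ and* negative *otherwise. In a positive state, the action* attempt *succeeds with probability $p$ and pays $1$. In all other cases it does nothing and pays $0$. The action* decline *always pays $p/2$. The teacher acts optimally, so $V_T=p$ in positive states and $V_T=p/2$ in negative states.*

The student's policy for an episode is the probability $q$ with which it attempts if no trace comes first. Then $V_T-V_A$ equals $(1-q)p/2$ in a positive state and $qp/2$ in a negative one. Hence

$$V_A<V_T-\epsilon\quad\text{if $x$ is positive and $q\le\tfrac12$, or if $x$ is negative and $q>\tfrac12$.}\tag{1}$$

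**Definition 2.** *An* error *is an episode with no trace in which $V_A<V_T-\epsilon$. A student-teacher pair has* budget *$(a,b)$, where $a$ and $b$ are functions of $n$ and $L$, if the following holds for all large $n$, all $L$, all $R$, and every fixed sequence of $L$ start states: with probability at least $1/2$, there are at most $a$ traces and at most $b$ errors. The pair may know $n$ and $L$. A student is* efficient *if its total running time is always polynomial in $n$ and $L$.*

A polynomial TI bound gives a budget $(n^c,n^c)$ for some constant $c$, so lower bounds on budgets apply to TI bounds.

### 3.1 Elimination Agents

All our upper bounds come from the classical elimination learner [8] with different deletion rules. Rule C is a frequency test in the style of [9], and Rule D adapts the random probing used in apple tasting [10].

---
**Algorithm 1** Elimination-Agent

1. Set $C=[n]$.
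2. In each episode, if $f_C(x)=1$, announce $p$ and attempt. Otherwise announce $p/2$ and decline.
3. After the episode, delete factors from $C$ by one of the following rules.
   - **A.** Let $\ell=\lceil p^{-1}\ln(n2^n/\delta)\rceil$. Delete $i$ if, for some $Z\subseteq[n]$, there have been $\ell$ attempts in states with $x_i=1$ and $f_Z(x)=0$, and the first $\ell$ of them all failed.
   - **B.** If there was a trace, delete every $i$ with $x_i=1$.
   - **C.** Let $\Delta=\sqrt{(L/2)\ln(2n/\delta)}$. Delete $i$ if the $N_i$ attempts so far with $x_i=1$ produced fewer than $pN_i-\Delta$ successes.
   - **D.** Modify step 2: when $f_C(x)=1$, *probe* with probability $r$ by announcing $p/2$. If a probe draws no trace, delete every $i$ with $x_i=1$.
---

**Theorem 1.** *In Example 1, for any sequence of $L$ start states and any $r\in(0,1]$, each rule meets the following bounds with probability at least $1-\delta$. Rules B, C and D are efficient.*

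| Rule | Teacher | Traces | Errors |
|---|---|---|---|
| A | utility | $0$ | $n\ell$ |
| B | correcting | $n$ | $0$ |
| C | utility | $0$ | $n(1+2\Delta/p)$ |
| D | utility | $2rL/\delta$ | $n\lceil r^{-1}\ln(2n/\delta)\rceil$ |

*Proof.* While $C\supseteq R$, the utility teacher intervenes only on probes, and the student is suboptimal only when it attempts in a negative state. Charge such an episode to the least $i\in C$ with $x_i=1$. This factor is not in $R$.

*Rule A.* If $i\in R$, each attempt with $x_i=1$ succeeds with probability $p$ given the past. A union bound over $(i,Z)$ shows that some member of $R$ is deleted with probability at most $n2^n(1-p)^\ell\le\delta$. If $i\notin R$, the choice $Z=R$ deletes $i$ by its $\ell$-th charge.

*Rule B.* Traces occur only in negative states, so $C\supseteq R$ always holds. Every suboptimal episode draws a trace and shrinks $C$.

*Rule C.* Let $y_t$ indicate success. For each $i$, the sum of $y_t-pf_R(x_t)$ over attempts with factor $i$ true is a martingale. By the maximal Azuma–Hoeffding inequality, all $n$ sums stay in $[-\Delta,\Delta]$ with probability at least $1-\delta$. On this event no member of $R$ is deleted. A factor with $h$ charges has at most $pN_i+\Delta-ph$ successes, so it is deleted once $h>2\Delta/p$.

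*Rule D.* A probe draws a trace exactly when the state is positive, so deletions are sound. The expected number of traces is at most $rL$, so by Markov's inequality the trace bound fails with probability at most $\delta/2$. A factor is charged more than $h$ times only if its first $h$ charges include no probe, which has probability at most $(1-r)^h$. A union bound over factors finishes the proof. $\square$

Under Rule A, the predictor $pf_C(x)$ is a KWIK-MBP learner that, with probability $1-\delta$, makes no pessimistic mistakes. The domain therefore has a TI bound of zero, just as [1] suggests. However, Rule A searches over all sets $Z$. That search would be efficient if $\mathrm P=\mathrm{NP}$, so the lower bounds below require some hardness assumption.

### 3.2 Hiding Failures in the Noise

We now construct start states among which an efficient observer cannot find a negative one, even after seeing many. The first step is a distribution that looks uniform, avoids the negative states, and gives substantial weight to *every* positive state in the construction. Throughout, we ignore the exponentially small error of sampling rational probabilities with fair coins.

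Let $g$ be an asymmetric predicate on $k$ bits. Put $w=4k$ and $\xi=0^{2k}1^{2k}$. As in [6], we encode tuples by indicators. There are $wd$ factors $(j,i)\in[w]\times[d]$. A $w$-tuple $J$ of distinct elements of $[d]$ is identified with the state in which $(j,i)$ is true exactly when $J_j=i$. Let $\rho$ be uniform on these states. For a seed $z$, define

$$R_z=\{(j,i):z_i\neq\xi_j\}.$$

Under this pre-condition, $J$ is negative exactly when $z_J=\xi$.

**Lemma 2.** *There is an efficient randomized map from samples to states with the following properties. A null sample is mapped to $\rho$. A planted sample with seed $z$ is mapped to a distribution $Q_z$ such that $Q_z(J)=0$ for negative $J$, and $Q_z(J)\ge w^{-k}\rho(J)$ for positive $J$.*

*Proof.* Let $\sigma$ range over $k$-tuples of distinct positions in $[w]$. We first show that for $y\in\{0,1\}^w$,

$$g(y_\sigma)=g(\xi_\sigma)\text{ for all }\sigma\quad\Longrightarrow\quad y=\xi.\tag{2}$$

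For each bit $e$, choose a set $Z_e$ of $k$ positions on which $\xi$ equals $e$ and $y$ is constant. Call that constant $\varphi(e)$. Every $u\in\{0,1\}^k$ equals $\xi_\sigma$ for some $\sigma$ inside $Z_0\cup Z_1$. Hence $g(\varphi(u))=g(u)$ for all $u$, with $\varphi$ applied bitwise. Since $g$ is asymmetric, $\varphi$ is neither constant nor negation. So $y$ and $\xi$ agree on $Z_0\cup Z_1$.

Suppose $y_j\ne\xi_j$ at some other position. Choose $u$ and $h$ such that flipping bit $h$ of $u$ changes $g$. Exchanging the two inputs if necessary, assume $u_h=\xi_j$. Set $\sigma_h=j$, and choose the other entries of $\sigma$ in $Z_0\cup Z_1$ so that $\xi_\sigma=u$. Then $y_\sigma$ is $u$ with bit $h$ flipped, a contradiction. This proves (2).

Now let $\Sigma_v=\{\sigma:g(\xi_\sigma)\ne v\}$, which is nonempty for both values of $v$. Given $(S,v)$, choose $\sigma$ uniformly from $\Sigma_v$, and then choose $J$ uniformly subject to $J_\sigma=S$.

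For a null sample, $\sigma$ is independent of $S$, so $J$ is uniform. For a planted sample, writing $y=z_J$,

$$Q_z(J)=\rho(J)\sum_\sigma\frac{\mathbf 1[g(y_\sigma)\ne g(\xi_\sigma)]}{|\Sigma_{g(y_\sigma)}|}.$$

If $y=\xi$, every term vanishes. Otherwise (2) gives a nonzero term, and that term is at least $w^{-k}$. $\square$

The second step mixes in a few uniform states and labels all of them as if they were negative. Most of these labels come from the wrong distribution. But the affected positive states also arise from $Q_z$, far more often, so the discrepancy is statistically invisible.

**Lemma 3.** *Suppose Assumption 1 holds. Fix a rational $\lambda\in(\frac12,1)$, an integer $s\ge1$, and rational distributions $\mu_0,\mu_1$ on a finite set, where $\mu_1$ has full support. Put $L=d^s$. Then there are constants $w$ and $c_0>0$ and, for each seed $z$, a pre-condition $R_z$ and a distribution $D_z$ on $\{0,1\}^{wd}$, with the properties below.*

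*Form a* stream *by drawing $z$ uniformly and then drawing $L$ independent pairs $(x_t,y_t)$, with $x_t\sim D_z$ and $y_t\sim\mu_{f_{R_z}(x_t)}$.*

*(i) For all but an $o(1)$ fraction of seeds, $D_z$ gives negative states probability at least $c_0L^{-\lambda}$. So with probability $1-o(1)$, the stream contains $\Omega(L^{1-\lambda})$ negative states.*

*(ii) A* finder *is a polynomial-size randomized circuit that reads the stream and lists at most $F=o(L^\lambda)$ indices. It* wins *if some listed state is negative. No family of finders wins with probability at least $0.45$ for all large $d$.*

*Proof.* Take the predicate from Lemma 1 and the construction above. Put $\nu=1/\lceil L^\lambda\rceil$ and $D_z=(1-\nu)Q_z+\nu\rho$.

All but an $o(1)$ fraction of seeds have at least $d/3$ zeros and $d/3$ ones. For such a seed and large $d$, a uniform tuple satisfies $z_J=\xi$ with probability at least $4^{-w}$. Part (i) follows with $c_0=4^{-w}/2$, using a Chernoff bound for the count.

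For (ii), we turn a finder into a distinguisher. Given $L$ samples, build a *synthetic* stream by marking each index independently with probability $\nu$.

- At a marked index, draw $x_t\sim\rho$ and $y_t\sim\mu_0$.
- At an unmarked index, obtain $x_t$ from sample $t$ by Lemma 2, and draw $y_t\sim\mu_1$.

Run the finder without showing it the marks, and accept if it lists a marked index.

Suppose the samples are null. Different indices are independent, and $x_t$ is independent of the pair consisting of $y_t$ and the mark. Given the entire stream, index $t$ is therefore marked with probability

$$\frac{\nu\mu_0(y_t)}{\nu\mu_0(y_t)+(1-\nu)\mu_1(y_t)}=O(\nu).$$

We accept with probability $O(\nu F)=o(1)$.

Suppose instead that the samples are planted, and fix $z$. The synthetic states have law $D_z$. A negative state is always marked, so its label has the correct law $\mu_0$. At a positive state $x$, the label has law $(1-r_x)\mu_1+r_x\mu_0$, where Lemma 2 gives

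$$r_x=\frac{\nu\rho(x)}{D_z(x)}\le w^k\nu.$$

The KL divergence of this law from $\mu_1$ is at most its $\chi^2$ divergence, which is $r_x^2\,\chi^2(\mu_0\|\mu_1)=O(\nu^2)$. So the synthetic stream has divergence $O(L\nu^2)=o(1)$ from the true stream, uniformly in $z$. By Pinsker's inequality, the finder wins on it with probability at least $0.45-o(1)$. Negative states are marked, so we accept whenever it wins.

The advantage is at least $0.45-o(1)$, contradicting Lemma 1. $\square$

For Example 1, $y_t$ is the outcome the student's attempt would have. Thus $\mu_1$ is Bernoulli$(p)$ and $\mu_0$ is concentrated on $0$. The full-support condition is where we need $p<1$.

## 4 Teaching with Utility Communication

The utility teacher can reveal a state's true status, but only when the student lowers its announcement. Doing so costs a trace in every positive state. To benefit cheaply, the student must already suspect the right states, and Lemma 3 says it cannot.

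### 4.1 The Attainable Budgets

**Theorem 2.** *Suppose Assumption 1 holds, and let $\alpha,\beta\in[0,1]$. In Example 1 with the utility teacher, some efficient student has budget $(n^cL^\alpha,\,n^cL^\beta)$ for some constant $c$ if and only if*

$$\beta\ge\min\{\tfrac12,\,1-\alpha\}.$$

*The lower bound holds even for i.i.d. start states. In particular, no efficient student has a polynomial TI bound with this teacher.*

*Proof.* Sufficiency follows from Theorem 1 with $\delta=1/2$, using Rule C, or Rule D with $r=L^{\alpha-1}$.

For necessity, suppose a student has budget $(a,b)=(n^cL^\alpha,n^cL^\beta)$ with $\beta<\min\{\frac12,1-\alpha\}$. Choose a rational $\lambda$ with $\max\{\alpha,\frac12\}<\lambda<1-\beta$. Then choose $s$ so that

$$s(1-\lambda-\beta)>c\qquad\text{and}\qquad s\big(\lambda-\max\{\alpha,\tfrac12\}\big)>c.$$

Apply Lemma 3 with $n=wd$ and $L=d^s$. Since $w$ is a constant, $b=o(L^{1-\lambda})$ and $a+b=o(L^\lambda)$.

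Consider the real interaction on the stream, with the outcomes of traces drawn separately. Call an episode *cautious* if $U_A<p-\theta$ or $q\le\frac12$. The teacher's rule and (1) give two facts.

- A cautious episode in a positive state contains a trace or is an error.
- An incautious episode in a negative state contains no trace and is an error.

Our finder simulates the student and plays the teacher as though every state were positive. That is, when $U_A<p-\theta$ it shows an attempt with a fresh Bernoulli$(p)$ outcome. It answers the student's own attempts with $y_t$. It lists the first $\lfloor a+b\rfloor+1$ cautious episodes.

The simulated teacher behaves correctly in positive states and in incautious episodes. The simulated and real runs can therefore be coupled to agree through the student's choice of $U_A$ and $q$ in the first cautious negative episode.

With probability at least $\frac12-o(1)$, the real run meets its budget and contains more than $b$ negative states. On this event, the second fact shows that some negative episode is cautious. By the first fact, at most $a+b$ cautious episodes precede the earliest such episode. The finder therefore lists it, contradicting Lemma 3(ii). $\square$

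Thus even $L^{1/2}$ traces from the utility teacher leave the best error exponent where it was with none. This does not contradict the sample bound in [1, Theorem 2]. It shows that the bound cannot in general be realized efficiently.

### 4.2 Other Teachers and Model Learners

In Example 1, the teacher could detect over-confidence by also reacting when $U_A$ is well above $V_T$. That repair does not generalize.

**Corollary 1.** *Change Example 1 so that* decline *pays $1$ with probability $p/2$ in positive states and with probability $p$ in negative states, and otherwise pays $0$. Under Assumption 1, the lower bound of Theorem 2 holds for every polynomial-time intervention rule that sees $V_T$, arbitrary student messages and the observed history, but has no other access to $R$.*

*Proof.* Now $V_T=p$ everywhere, so the finder can run the intervention rule itself. Let $y_t$ contain independent outcomes for both actions. Then $\mu_1$ has full support, and (1) still holds. Call an episode cautious if it contains a trace or has $q\le\frac12$, and simulate each trace as though the state were positive. Both facts in the proof of Theorem 2 hold, and the rest of that proof is unchanged. $\square$

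Lemma 3 also limits the underlying supervised learners. Without noise, disjunctions have efficient learners that trade mistakes against $\perp$ answers [4].

**Corollary 2.** *Under Assumption 1:*

*(a) No efficient KWIK-MBP learner for the functions $pf_R$, with Bernoulli labels, keeps both its mistakes and its $\perp$ answers polynomial in $n$.*

*(b) Fix constants $c\ge1$ and $\gamma\in(0,1)$, and a rational $\eta\in(0,\frac12)$. If labels are flipped independently with probability $\eta$, no polynomial-time PAC learner for monotone disjunctions, proper or not, reaches error $\epsilon_0$ with probability $1/2$ from $n^c\epsilon_0^{-(2-\gamma)}$ examples for all $n$ and $\epsilon_0$.*

*Proof.* (a) Suppose the two counts total at most $n^c$ with probability at least $1/2$. Take $\lambda=2/3$ and $s>3c$. List the first $\lfloor n^c\rfloor+1$ inputs on which the learner answers $\perp$ or predicts at most $p/2$. Such an answer on a positive state counts against the total, as does any other answer on a negative state. As in Theorem 2, the finder wins with probability at least $\frac12-o(1)$.

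(b) Let $\mu_0$ be Bernoulli$(\eta)$ and $\mu_1$ be Bernoulli$(1-\eta)$. Choose $\frac12<\lambda<\frac1{2-\gamma}$ and $s$ with $s(1-\lambda(2-\gamma))>c$. For $\epsilon_0=c_0L^{-\lambda}/2$, the learner needs only $o(L)$ examples, so train it on the first half of the stream. List the first $d$ states of the second half that its hypothesis calls negative. Note that $d=o(L^{1-\lambda})$, so also $d=o(L^\lambda)$.

Suppose learning succeeds and the seed satisfies Lemma 3(i). Among states called negative, the truly negative ones have mass at least $\epsilon_0$, and the positive ones have mass at most $\epsilon_0$. So the list fills with probability $1-o(1)$, and each entry is independently negative with probability at least $1/2$. Again the finder wins with probability at least $\frac12-o(1)$. $\square$

## 5 Teaching with Full Knowledge

The correcting teacher avoids Theorem 2 at a cost of $n$ traces. We now ask whether a cleverer teacher could use far fewer.

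An *omniscient teacher* has unlimited computation. It knows $R$, the student's program and random bits, and all past and future start states and outcomes. It may place a trace before or after the student's action. It may also choose which of the three possible traces to show: a decline, a failed attempt or a successful attempt. In particular, it can use the timing and content of its traces as a code. Traces, at most one per episode, are its only influence on the run.

Intuitively, we present many independent hard problems one after another. A teacher with few traces must leave most of them unattended, and it cannot have conveyed much about them in advance.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\gamma\in(0,1)$, $\beta\in[0,\frac12)$ and $c>0$. In Example 1, no efficient student has budget $(n^{1-\gamma},\,n^cL^\beta)$, even with an omniscient teacher.*

*Proof.* Suppose a pair has this budget, and call it $(a,b)$. Choose a rational $\lambda\in(\frac12,1-\beta)$, put $e=\lceil1/\gamma\rceil$, and choose $s$ with $s(1-\lambda-\beta)>c(e+1)+e$. Apply Lemma 3 with stream length $L_0=d^s$.

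Use $m=d^e$ disjoint blocks of $wd$ factors, with independent seeds $z^1,\dots,z^m$. Let $R$ agree with $R_{z^j}$ on block $j$. The run has $m$ phases. Phase $j$ presents a stream for $z^j$ in block $j$, with all other factors false. Thus $n=mwd$ and $L=mL_0$, and our choices give

$$b=o(L_0^{1-\lambda}),\qquad a=O(d^{e-\gamma}),\qquad a\ln(6L+1)=o(m).\tag{3}$$

*The traces say little about a typical phase.* Let $X_j$ consist of the seed and stream of phase $j$, and let $\omega$ be the student's random tape. The variables $\omega,X_1,\dots,X_m$ are independent. Let $\Pi$ record the first $\lfloor a\rfloor$ traces, or all of them if there are fewer. Each is recorded by its episode, placement and content, so $\Pi$ takes at most $(6L+1)^a$ values. Put $W_j=(\Pi,\omega,X_{<j})$. Independence and the chain rule for mutual information give

$$\sum_{j=1}^m I(X_j;W_j)=\sum_{j=1}^m I(X_j;\Pi\mid\omega,X_{<j})\le H(\Pi)=o(m).\tag{4}$$

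*The student handles many phases alone.* Call phase $j$ *good* if the whole run meets its budget, the phase contains no trace, and the phase has more than $b$ negative states. By (3) and Lemma 3(i), a uniformly chosen phase is good with probability at least $\frac12-\frac am-o(1)=\frac12-o(1)$.

Define a finder with advice $(j,W_j)$. It replays the earlier phases using the traces recorded in $\Pi$. It then runs the student on its input stream as phase $j$, giving no traces. It lists the first $\lfloor b\rfloor+1$ episodes of that phase with $q\le\frac12$. The list has length $o(L_0^\lambda)$.

Suppose the input is the actual stream of a good phase $j$. Then the simulation is exact. By (1) and the error budget, some negative episode has $q\le\frac12$, and at most $b$ positive episodes do. So the finder wins.

*The advice can be fixed.* Replace $W_j$ by a copy independent of $X_j$. Winning is determined by $(X_j,W_j)$, so by Pinsker's inequality its probability changes by at most $\sqrt{I(X_j;W_j)/2}$. By (4) and concavity, the average change over $j$ is $o(1)$.

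Hence some fixed $j$ and some fixed value of the advice win on a fresh stream with probability at least $\frac12-o(1)$. Since $n$ and $L$ are polynomial in $d$, hard-wiring them gives a polynomial-size finder. This contradicts Lemma 3(ii). $\square$

Taking $\beta=0$, no efficient student has a TI bound of $n^{1-\gamma}$ with any teacher. The correcting teacher's bound of $n$ therefore has the optimal exponent, although the bound without a time limit is zero. Rule B never reads a trace. All it uses is the fact that the teacher stepped in, which identifies one failure as a real mistake.

## 6 Related Work and Conclusions

Our starting point is the framework of [1], which builds on [2, 3, 4]. Minimizing expensive feedback while allowing polynomially much cheap feedback was studied earlier for equivalence and membership queries [13]. Recent analyses of learning from demonstrations [14, 15] give statistical bounds. Computational gaps are known for sample complexity [16] and for autonomous reinforcement learning [17, 18]. We know of no earlier computational lower bound on teacher interactions in the setting of [1].

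The closest hardness result is that of Diakonikolas et al. [11]. They prove statistical-query and low-degree lower bounds indicating that efficient learning of margin halfspaces under label noise needs a quadratic dependence on the inverse error. We borrow their idea of hiding a rare region in label noise. Corollary 2(b) obtains the quadratic exponent already for monotone disjunctions and against all polynomial-time learners, although it is conditional and does not address the dependence on the margin. Our distribution $Q_z$ is a planted satisfiability distribution of the kind studied in [12], and Lemma 2 derives one with the required support from an arbitrary local generator. The averaging step (4) is a standard device from information complexity [19].

Our lower bounds rest on Assumption 1. They use wide disjunctions, failures that do not reveal their cause, and changing start states, so they do not cover the fixed start state of [1, Section 5]. Within these limits, they show that pessimistic mistakes alone do not measure an efficient student's need for a teacher. A domain can be learnable with no pessimistic mistakes and still require nearly one trace per factor, and a teacher who responds only to pessimism can fail to achieve any polynomial TI bound.
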